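\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\fA}{\mathfrak A}
\newcommand{\ce}{\check\eta}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\kb}[2]{|#1\rangle\langle#2|}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ad}{Ad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{Reverse Data Processing on Convex Sets of States\\ and for Pairs of Quantum Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

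\begin{document}
\maketitle

\begin{abstract}
Belzig, Gao, Smith and Wu proved that a quantum channel whose output dimension is at most its input dimension obeys a reverse data processing inequality on all states only if it is unitary. Under the same dimension assumption, we classify the channels that obey such an inequality on any given convex set of states with nonempty interior. They are the bijective channels whose Kraus operators lie, up to a common invertible left factor, in a matrix algebra attached to the set. The no-go theorem holds on the set exactly when this algebra consists of scalars. For $d\ge3$, it almost surely holds on the range of a Haar-random channel on $\mb M_d$ with environment dimension $r\le 2d-2$, and almost surely fails for larger $r$. The original theorem is the case $r=1$. For two arbitrary finite-dimensional channels with a common input, we characterize positivity of the relative expansion coefficient by a condition without logarithms, which makes it decidable for algebraic data. With reference systems, positivity reduces to linear algebra, and it holds for every finite-dimensional quantum Markov semigroup at any two positive times.
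\end{abstract}

\tableofcontents

\section{Introduction}

A quantum channel $\mc N:\mb B(\mc H_A)\to\mb B(\mc H_B)$ cannot increase the relative entropy $D(\rho\|\sigma)=\tr\rho(\ln\rho-\ln\sigma)$. This is the data processing inequality (DPI). A \emph{reverse} DPI on a set of states $\mc S$ says that a fixed fraction of the relative entropy survives, that is, that the \emph{expansion coefficient}
\[
\ce_{\mc N}(\mc S):=\inf\Big\{\frac{D(\mc N(\rho)\|\mc N(\sigma))}{D(\rho\|\sigma)}:\ \rho\ne\sigma\in\mc S,\ \supp\rho\subseteq\supp\sigma\Big\}
\]
is positive. The main theorem of Belzig, Gao, Smith and Wu \cite[Theorem 3.1]{BGSW} states that when $\mc S$ is the set of all states,
\begin{equation}\label{eq:nogo}
\text{for every channel $\mc N$ with $d_B\le d_A$,}\qquad
\ce_{\mc N}(\mc S)=\begin{cases}1,&\mc N\text{ unitary},\\0,&\text{otherwise}.\end{cases}
\end{equation}
This led them to the \emph{relative expansion coefficient} $\ce_{\mc N,\mc M}$, the supremum of all $c\ge0$ such that
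\begin{equation}\label{eq:rel}
D(\mc N(\rho)\|\mc N(\sigma))\ge c\,D(\mc M(\rho)\|\mc M(\sigma))\qquad\text{whenever }\supp\rho\subseteq\supp\sigma.
\end{equation}
They proved its positivity for pairs of depolarizing channels, certain pairs of dephasing channels, and pairs of amplitude damping channels. If $\mc S_{\mc M}$ denotes the set of output states of $\mc M$, then $\ce_{\mc N\circ\mc M,\mc M}=\ce_{\mc N}(\mc S_{\mc M})$. Thus \eqref{eq:nogo} fails on the ranges of these channels.

Iyer, Wu, Belzig and Smith \cite{IWBS} extended the no-go theorem on all states to monotone $f$-divergences with operator convex $f$. They also studied coefficients on restricted sets and found further positive examples. Han and Li \cite{HL} computed the amplitude damping coefficients exactly, and Hirche, George, Nuradha and Wilde \cite{HGNW} studied versions with reference systems. To our knowledge, it was not known on which sets \eqref{eq:nogo} holds, what replaces it when it fails, or how to decide whether $\ce_{\mc N,\mc M}>0$ for a general pair.

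Our answer to the first two questions uses the algebra
\begin{equation}\label{eq:alg}
\fA(\mc S):=\{T\in\mb B(\mc H_A):\ \text{there is $c<\infty$ with }T\omega T^\dagger\le c\,\omega\text{ for all }\omega\in\mc S\}.
\end{equation}
We call $\mc S$ \emph{full-dimensional} if it has nonempty interior among the Hermitian matrices of trace one. A channel is \emph{bijective} if it is invertible as a linear map.

\begin{theorem}[cf.\ Theorem \ref{thm:main} and Corollary \ref{cor:nogo}]\label{intro:main}
Let $\mc S$ be a full-dimensional convex set of states, and let $\mc N$ be a channel with $d_B\le d_A$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\ce_{\mc N}(\mc S)>0$;
\item $\mc N$ is bijective, and $\det\mc N(\omega)\le C\det\omega$ on $\mc S$ for some constant $C$;
\item $\mc N$ is bijective, and its Kraus operators lie in $G\,\fA(\mc S)$ for some invertible $G$.
\end{enumerate}
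Moreover, \eqref{eq:nogo} holds on $\mc S$ if and only if $\fA(\mc S)=\mb CI$.
\end{theorem}

The set of all states has $\fA=\mb CI$, which recovers the theorem of \cite{BGSW}. The same is true of the separable states of a bipartite system. Theorem \ref{intro:main} comes with explicit two-sided bounds on $\ce_{\mc N}(\mc S)$, and it extends to standard $f$-divergences.

The examples in \cite{BGSW} might suggest that a little noise on the input removes the obstruction. For typical noise, the obstruction persists until the environment is about twice as large as the system.

\begin{theorem}[cf.\ Theorem \ref{thm:generic}]\label{intro:generic}
Let $d\ge3$, and let $\mc M:\mb M_d\to\mb M_d$ be the channel of a Haar-random isometry $\mb C^d\to\mb C^d\otimes\mb C^r$. Almost surely, the following holds simultaneously for all channels $\mc N$ on $\mb M_d$ with output dimension at most $d$.
\begin{itemize}
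\item If $r\le2d-2$, then $\ce_{\mc N\circ\mc M,\mc M}$ is $1$ for unitary $\mc N$ and $0$ otherwise.
\item If $r\ge2d-1$, then $\ce_{\mc N\circ\mc M,\mc M}>0$ if and only if $\mc N$ is bijective.
\end{itemize}
\end{theorem}

For the third question we drop all relations between the dimensions, and we do not assume that one channel is a degraded version of the other. Let $L_\omega$ and $R_\omega$ denote left and right multiplication by $\omega$. For a state $\sigma>0$ and a Hermitian $X$, put
\begin{equation}\label{eq:q}
q_s^{\mc N}(\sigma,X):=\big\langle\mc N(X),(L_{\mc N(\sigma)}+sR_{\mc N(\sigma)})^{-1}\mc N(X)\big\rangle .
\end{equation}
Let $\mc K_{\mc N}$ be the span of the Kraus operators of $\mc N$. The \emph{complete} coefficient $\ce^{\,c}_{\mc N,\mc M}$ of \cite{HGNW} is the best constant in \eqref{eq:rel} for $\id_R\otimes\mc N$ and $\id_R\otimes\mc M$, over all finite reference systems $R$ and all states with $\rho_R=\sigma_R$.

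\begin{theorem}[cf.\ Theorems \ref{thm:pairs} and \ref{thm:complete}]\label{intro:pairs}
Let $\mc N,\mc M$ be finite-dimensional channels with a common input.
\begin{enumerate}[(a)]
\item $\ce_{\mc N,\mc M}>0$ if and only if there are $C,k\ge1$ such that $q^{\mc M}_{s^k}(\sigma,X)\le Cq^{\mc N}_s(\sigma,X)$ for all $s\ge1$, $\sigma$ and $X$. For channels with algebraic entries, this property is decidable.
\item $\ce^{\,c}_{\mc N,\mc M}>0$ if and only if $\mc M$ is a linear combination of maps $T\mc N(\cdot)T'^\dagger$ with $T\mc K_{\mc N}\subseteq\mc K_{\mc M}$ and $T'\mc K_{\mc N}\subseteq\mc K_{\mc M}$.
\end{enumerate}
\end{theorem}

As an application, every finite-dimensional quantum Markov semigroup has a positive complete coefficient between any two positive times (Corollary \ref{cor:qms}).

Several of our tools come from earlier work. The passage between relative entropy and its Hessian is from \cite{GR,BGSW}. The resolvent forms \eqref{eq:q} and their relation to the Schwarz inequality are from Lesniewski and Ruskai \cite{LR}. The ratio $\det\mc N(\omega)/\det\omega$ is familiar from operator scaling \cite{Gur}, where one takes its infimum; here its supremum matters. Zhu and Wang \cite{ZW} and Hirche \cite{Hir} use non-positive linear post-processings to prove complete comparisons with constant one, and the sufficiency part of Theorem \ref{intro:pairs}(b) is in that spirit. The main new step in Theorem \ref{intro:main} is to take determinants twice: a reverse DPI bounds the determinant ratio, and that bound reverses the Schwarz inequality.

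Section \ref{sec:prelim} fixes notation. Section \ref{sec:main} proves the classification, and Section \ref{sec:examples} computes the algebra for specific and for random channels. Section \ref{sec:pairs} treats arbitrary pairs, Section \ref{sec:qms} treats semigroups, and Section \ref{sec:open} lists open problems.

\section{Preliminaries}\label{sec:prelim}

\subsection{Channels and their Kraus spaces}
All Hilbert spaces are finite-dimensional, and $d_A\ge2$. Matrices carry the inner product $\langle X,Y\rangle=\tr X^\dagger Y$, to which adjoints and norms of superoperators refer. We write $\Ad_T(X)=TXT^\dagger$.

A channel has the form $\mc N=\sum_i\Ad_{K_i}$ with $\sum_iK_i^\dagger K_i=I$. Its Choi operator has range $\{\sum_j\ket j\otimes K\ket j:K\in\mc K_{\mc N}\}$, where $\mc K_{\mc N}=\spn\{K_i\}$. Consequently, for completely positive $\Phi$,
\begin{equation}\label{eq:cp}
\mc K_\Phi\subseteq\mc K_{\mc N}\iff c\,\mc N-\Phi\text{ is completely positive for some }c.
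\end{equation}
For $\sigma>0$, the support of $\mc N(\sigma)$ is that of $\mc N(I)$, and inverses are taken on this support. The set $\mc S_{\mc M}$ is full-dimensional when the linear map $\mc M$ is surjective.

The set $\fA(\mc S)$ in \eqref{eq:alg} contains $I$ and is closed under products. It is closed under sums because $\Ad_{T+T'}(\omega)\le2\Ad_T(\omega)+2\Ad_{T'}(\omega)$. So it is a unital algebra, though it need not be closed under adjoints. Directly from the definition,
\begin{equation}\label{eq:inv}
T(\supp\omega)\subseteq\supp\omega\qquad(T\in\fA(\mc S),\ \omega\in\mc S).
\end{equation}

\subsection{The BKM metric}
Let $\omega>0$ have eigenvalues $\lambda_i$, and write $X_{ij}$ for the entries of $X$ in an eigenbasis. The Bogoliubov--Kubo--Mori (BKM) metric is
\begin{equation}\label{eq:bkm}
g_\omega(X)=\sum_{i,j}\frac{|X_{ij}|^2}{\ell(\lambda_i,\lambda_j)}
=\int_0^\infty\langle X,(L_\omega+sR_\omega)^{-1}X\rangle\frac{ds}{1+s}.
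\end{equation}
Here $\ell(a,b)=(a-b)/(\ln a-\ln b)$ and $\ell(a,a)=a$. The function $\ell$ is symmetric, nondecreasing in each variable, and homogeneous of degree one. For singular $\omega$ we restrict to $\supp\omega$.

The metric does not increase under channels \cite{LR}. We also use
\begin{equation}\label{eq:mono}
\omega\le c\,\omega'\ \Longrightarrow\ g_{\omega'}\le c\,g_\omega,
\qquad\qquad g_{T\omega T^\dagger}(TXT^\dagger)\le\|T\|^2g_\omega(X).
\end{equation}
The first statement is \cite[Lemma 2.1]{GR}. The second follows by completing $\Ad_{T/\|T\|}$ to a channel with an orthogonal failure flag.

The next lemma is \cite[Lemma 4.1]{BGSW}, adapted to convex sets.

\begin{lemma}\label{lem:local}
Let $\mc S$ be full-dimensional and convex, and let $0<c\le1$. If the inequality in \eqref{eq:rel} holds for all positive definite $\rho,\sigma\in\mc S$, then
\begin{equation}\label{eq:local}
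g_{\mc N(\omega)}(\mc N(X))\ge c\,g_{\mc M(\omega)}(\mc M(X))
\end{equation}
for all positive definite $\omega\in\mc S$ and all Hermitian $X$. Conversely, \eqref{eq:local} implies the inequality in \eqref{eq:rel} for all $\rho,\sigma\in\mc S$.
\end{lemma}
\begin{proof}
For interior $\omega$ and traceless $X$, use $D(\omega+tX\|\omega)=\frac{t^2}2g_\omega(X)+o(t^2)$. Continuity covers the other positive definite $\omega\in\mc S$. For traceless $X$ and real $a$, we have $g_\omega(X+a\omega)=g_\omega(X)+a^2$, and likewise at both outputs. Since $c\le1$, this removes the trace condition.

For the converse, use Taylor's formula
\[
D(\rho\|\sigma)=\int_0^1(1-t)\,g_{\sigma+t(\rho-\sigma)}(\rho-\sigma)\,dt
\]
for positive definite states. For general states, mix both with a fixed interior point of $\mc S$, with weight $\varepsilon\to0$. The relative entropies converge by joint convexity and lower semicontinuity.
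\end{proof}

The same approximation justifies the identity $\ce_{\mc N\circ\mc M,\mc M}=\ce_{\mc N}(\mc S_{\mc M})$.

\section{Reverse data processing on a convex set of states}\label{sec:main}

In this section $d=d_A$. When $\mc N$ is bijective we identify $\mc H_B$ with $\mc H_A$, write $\det\mc N$ for the determinant of the superoperator, and set
\[
\delta_{\mc N}(\mc S):=\inf_{\omega\in\mc S,\ \omega>0}\frac{\det\omega}{\det\mc N(\omega)}.
\]
The denominators are positive because $\mc N$ is surjective.

\begin{theorem}\label{thm:main}
Let $\mc S$ be a full-dimensional convex set of states on $\mc H_A$, and let $\mc N$ be a channel with $d_B\le d_A$. The following are equivalent:
\begin{enumerate}[(i)]
\item $\ce_{\mc N}(\mc S)>0$;
\item $\mc N$ is bijective and $\delta_{\mc N}(\mc S)>0$;
\item $\mc N$ is bijective and $\mc K_{\mc N}\subseteq G\,\fA(\mc S)$ for some invertible $G$.
\end{enumerate}
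For every bijective channel $\mc N$,
\begin{equation}\label{eq:bounds}
|\det\mc N|^2\,\delta_{\mc N}(\mc S)^d\ \le\ \ce_{\mc N}(\mc S)\ \le\ \|\mc N^{-1}\|^2\,\delta_{\mc N}(\mc S)^{1/d^2}.
\end{equation}
\end{theorem}

The proof rests on a two-sided Schwarz inequality. We identify $\kb ij$ with $\ket i\otimes\ket j$, so that $L_\omega=\omega\otimes I$ and $\mc N=\sum_iK_i\otimes\overline{K_i}$.

\begin{lemma}\label{lem:schwarz}
Let $\mc N$ be a bijective channel and $\omega>0$. Then
\begin{equation}\label{eq:schwarz}
|\det\mc N|^2\Big(\frac{\det\omega}{\det\mc N(\omega)}\Big)^{d}L_{\mc N(\omega)}\ \le\ \mc NL_\omega\mc N^\dagger\ \le\ L_{\mc N(\omega)},
\end{equation}
and the same holds with $R$ in place of $L$. If $\lambda_i$ and $\mu_i$ are the eigenvalues of $\omega$ and $\mc N(\omega)$ in decreasing order, then $\lambda_i\le\|\mc N^{-1}\|^2\mu_i$.
\end{lemma}
\begin{proof}
The upper bound says that $\tr\omega\,\mc N^\dagger(Y)\mc N^\dagger(Y)^\dagger\le\tr\omega\,\mc N^\dagger(YY^\dagger)$ for all $Y$. This is the Schwarz inequality for the unital completely positive map $\mc N^\dagger$. Hence
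\[
Z=L_{\mc N(\omega)}^{-1/2}\,\mc NL_\omega\mc N^\dagger\,L_{\mc N(\omega)}^{-1/2}
\]
has all its eigenvalues in $[0,1]$, and so $Z\ge(\det Z)\id$. Since $\det L_\omega=(\det\omega)^d$, this is the lower bound. Conjugation by the antiunitary map $X\mapsto X^\dagger$ fixes $\mc N$ and exchanges $L$ with $R$.

Finally, $\mc NL_\omega\mc N^\dagger$ has the same spectrum as $L_\omega^{1/2}\mc N^\dagger\mc NL_\omega^{1/2}$, which is at least $\|\mc N^{-1}\|^{-2}L_\omega$. The last claim follows from the upper bound in \eqref{eq:schwarz} and Weyl's monotonicity principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Suppose that $\mc N$ is not bijective. Since $d_B\le d_A$, its kernel contains a Hermitian $X\ne0$, which is necessarily traceless. For interior $\omega$ and small $t\neq0$, the states $\omega$ and $\omega+tX$ lie in $\mc S$ and have the same output. So (i)--(iii) all fail.

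From now on $\mc N$ is bijective. Put
\[
\eta=\ce_{\mc N}(\mc S),\qquad\delta=\delta_{\mc N}(\mc S),\qquad\tau=\|\mc N^{-1}\|,\qquad\beta=|\det\mc N|^2\delta^d.
\]
The spectrum of a channel lies in the closed unit disc, so $|\det\mc N|\le1\le\tau$. Also $\beta\le1$ by \eqref{eq:schwarz}.

\emph{The upper bound.} We may assume $\eta>0$. Fix a positive definite $\omega\in\mc S$. By Lemma \ref{lem:local}, $g_{\mc N(\omega)}(\mc N(X))\ge\eta\,g_\omega(X)$ on the real $d^2$-dimensional space of Hermitian matrices. By \eqref{eq:bkm}, the quadratic form $g_\omega$ has determinant $\prod_{i,j}\ell(\lambda_i,\lambda_j)^{-1}$. Comparing the determinants of the two forms gives
\[
\eta^{d^2}\le|\det\mc N|^2\prod_{i,j}\frac{\ell(\lambda_i,\lambda_j)}{\ell(\mu_i,\mu_j)}
\le\tau^{2(d^2-d)}\,\frac{\det\omega}{\det\mc N(\omega)}.
\]
In the last step, the factors with $i=j$ give the determinant ratio, and each other factor is at most $\tau^2$ by Lemma \ref{lem:schwarz}. Take the infimum over $\omega$.

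\emph{The lower bound.} We may assume $\beta>0$. For positive definite $\rho,\sigma\in\mc S$ and $s\ge0$, Lemma \ref{lem:schwarz} gives
\[
\mc N(L_\rho+sR_\sigma)\mc N^\dagger\ge\beta\,(L_{\mc N(\rho)}+sR_{\mc N(\sigma)}).
\]
Inverting both sides and conjugating by $\mc N$, we obtain
\begin{equation}\label{eq:res}
\mc N^\dagger(L_{\mc N(\rho)}+sR_{\mc N(\sigma)})^{-1}\mc N\ \ge\ \beta\,(L_\rho+sR_\sigma)^{-1}.
\end{equation}
Take $\rho=\sigma$, integrate as in \eqref{eq:bkm}, and apply Lemma \ref{lem:local}. This gives $\eta\ge\beta$. We have proved \eqref{eq:bounds}, and with it (i)$\iff$(ii).

\emph{(iii)$\implies$(ii).} We have $\mc N(\omega)\le c\,G\omega G^\dagger$ on $\mc S$ for some $c$. Hence $\det\mc N(\omega)\le c^d|\det G|^2\det\omega$.

\emph{(ii)$\implies$(iii).} Write $\fA=\fA(\mc S)$, and decompose into blocks along the second tensor factor:
\[
\mc N=\sum_{a,b=1}^dN_{ab}\otimes\kb ab,\qquad\mc N^{-1}=\sum_{a,b=1}^dW_{ab}\otimes\kb ab.
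\]
Each $N_{ab}=\sum_i\overline{(K_i)_{ab}}\,K_i$ belongs to $\mc K_{\mc N}$. Lemma \ref{lem:schwarz} gives
\[
\beta\,\mc N^{-1}(\mc N(\omega)\otimes I)(\mc N^{-1})^\dagger\le\omega\otimes I
\]
for positive definite $\omega\in\mc S$, and by continuity for all $\omega\in\mc S$. The $a$-th diagonal block of this inequality is
\[
\beta\sum_{b,i}(W_{ab}K_i)\,\omega\,(W_{ab}K_i)^\dagger\le\omega.
\]
Since $\beta>0$, it follows that $W_{ab}\mc K_{\mc N}\subseteq\fA$ for all $a,b$.

Consider the right $\fA$-module $\mc E=\spn(\mc K_{\mc N}\fA)$. Left multiplication by the block matrix $(N_{ab})$ is a module map $\fA^{\oplus d}\to\mc E^{\oplus d}$. Left multiplication by $(W_{ab})$ maps $\mc E^{\oplus d}$ into $\fA^{\oplus d}$ and is its inverse. Thus $\mc E^{\oplus d}\cong\fA^{\oplus d}$.

By the Krull--Schmidt theorem \cite[\S19]{Lam}, a finite-dimensional module is a direct sum of indecomposable modules, with uniquely determined multiplicities. Dividing the multiplicities by $d$ gives $\mc E\cong\fA$. Let $G\in\mc E$ be the image of $I$ under such an isomorphism. Then $\mc K_{\mc N}\subseteq\mc E=G\fA$. The range of $G$ contains the range of $\mc N(I)>0$, so $G$ is invertible.
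\end{proof}

\begin{cor}\label{cor:nogo}
On a full-dimensional convex set $\mc S$, the no-go theorem \eqref{eq:nogo} holds if and only if $\fA(\mc S)=\mb CI$. In particular, it holds if $\mc S$ contains $d+1$ pure states of which any $d$ have linearly independent state vectors.
\end{cor}
\begin{proof}
If $\fA(\mc S)=\mb CI$, condition (iii) forces a single Kraus operator, which is then unitary. Unitary channels have coefficient $1$.

Otherwise, choose a non-scalar $T\in\fA(\mc S)$ with $\|T\|\le\frac12$. The matrix $P=\sum_{k\ge0}(-1)^kT^{\dagger k}T^k$ satisfies $P\ge\frac23I$ and $P+T^\dagger PT=I$. Hence
\[
\mc N=\Ad_{P^{1/2}}\circ(\id+\Ad_T)
\]
is a channel of Kraus rank two. It is bijective because $\|\Ad_T\|<1$, so it satisfies (iii).

For the last statement, \eqref{eq:inv} makes the $d+1$ vectors eigenvectors of every $T\in\fA(\mc S)$. Expanding one of them in the basis formed by the others shows that all the eigenvalues agree.
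\end{proof}

The corollary applies to the set of all states, where it gives \cite[Theorem 3.1]{BGSW}. It also applies to the separable states on $\mb C^a\otimes\mb C^b$. These form a full-dimensional set, and any $ab$ of the product vectors $(1,t,\dots,t^{a-1})\otimes(1,t^a,\dots,t^{a(b-1)})$ are independent by the Vandermonde determinant.

\begin{prop}\label{prop:f}
Let $f$ be operator convex on $(0,\infty)$, with $f(1)=0$ and $f''(1)>0$. Theorem \ref{thm:main} and Corollary \ref{cor:nogo} remain true, with the same constants, for $D_f(\rho\|\sigma)=\langle\sigma^{1/2},f(L_\rho R_\sigma^{-1})\sigma^{1/2}\rangle$, with the infimum taken over positive definite $\rho\ne\sigma\in\mc S$.
\end{prop}
\begin{proof}
The non-bijective case is unchanged, so it suffices to prove \eqref{eq:bounds}. By \cite{LR}, there are $a\ge0$ and a positive measure $\nu$ with $\int(1+s)^{-1}d\nu<\infty$ such that
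\[
D_f(\rho\|\sigma)=a\langle X,R_\sigma^{-1}X\rangle+\int_{[0,\infty)}\langle X,(L_\rho+sR_\sigma)^{-1}X\rangle\,d\nu(s),\qquad X=\rho-\sigma.
\]
The lower bound follows from \eqref{eq:res}; for the first term, multiply \eqref{eq:res} by $s$ and let $s\to\infty$.

The same formula shows that the second-order term of $D_f(\omega+tX\|\omega)$ is $t^2\sum_{i,j}|X_{ij}|^2/m(\lambda_i,\lambda_j)$. Here $m$ is positive, symmetric, nondecreasing in each variable, and homogeneous of degree one. For this form, $\omega$ is orthogonal to the traceless matrices and has constant norm. These are the only properties of $g$ used for the upper bound.
\end{proof}

\section{Examples: ranges of noisy channels}\label{sec:examples}

\subsection{Depolarizing, dephasing and amplitude damping channels}
For the three families studied in \cite{BGSW}, we can now list all channels of no larger output dimension that obey a reverse DPI on the range. Write $\mc D_p(X)=(1-p)X+p\tr(X)I/d$. Write $\Phi_\Gamma(X)=\Gamma\odot X$ for the entrywise product with a complex matrix $\Gamma\ge0$ of unit diagonal. Let $\mc A_\gamma$ be the qubit channel with Kraus operators $\diag(1,\sqrt{1-\gamma})$ and $\sqrt\gamma\,\kb01$.

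\begin{prop}\label{prop:examples}
Let $\mc N$ be a channel with $d_B\le d_A$. In the following cases, $\ce_{\mc N\circ\mc M,\mc M}>0$ holds exactly for the channels indicated, where $U$ denotes a unitary.
\begin{enumerate}[(a)]
\item $\mc M=\mc D_p$ with $0<p<1$: all bijective $\mc N$.
\item $\mc M=\Phi_\Gamma$ with $\Gamma$ positive definite and without zero entries: $\mc N=\Ad_U\circ\Phi_{\Gamma'}$ with $\Gamma'$ without zero entries.
\item $\mc M=\mc A_\gamma$ with $0<\gamma<1$: $\mc N=\Ad_U\circ\mc A_{\gamma'}$ with $0\le\gamma'<1$.
\end{enumerate}
\end{prop}
\begin{proof}
In each case $\mc M$ is bijective, so Theorem \ref{thm:main} applies. Let $\fA=\fA(\mc S_{\mc M})$.

(a) All outputs are at least $pI/d$, so $\fA=\mb M_d$.

(b) By the Schur product theorem, $\lambda_{\min}(\Gamma)\diag\rho\le\Gamma\odot\rho\le d\diag\rho$. So $\fA$ contains the diagonal matrices. It contains nothing else, by \eqref{eq:inv} applied to the states $\kb ii$. Condition (iii) therefore says that $\mc N(X)=G(\Lambda\odot X)G^\dagger$, where $\Lambda\ge0$ has no zero entries. Trace preservation reads $\Lambda_{ij}(G^\dagger G)_{ji}=\delta_{ij}$. Hence $|G|$ is diagonal and can be absorbed into $\Lambda$.

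(c) Since $\kb01\,\mc K_{\mc M}\subseteq\mc K_{\mc M}$, we have $\kb01\in\fA$ by \eqref{eq:cp}. Since $\kb00$ is an output, every element of $\fA$ is upper triangular. Let $\omega$ be the output for the unnormalized vector $(1,t)$ with $t>0$, and let $y=(-\sqrt{1-\gamma}\,t,1)$. Then
\[
\bra y\omega\ket y=\gamma(1-\gamma)t^4,\qquad\bra y\Ad_{\kb11}(\omega)\ket y=(1-\gamma)t^2.
\]
Letting $t\to0$ shows that $\kb11\notin\fA$. Thus $\fA=\spn\{I,\kb01\}$.

By the QR decomposition, $G\fA=U\spn\{\diag(1,\theta),\kb01\}$ for some $\theta>0$. For Kraus operators $U(a_i\diag(1,\theta)+b_i\kb01)$, trace preservation means $\sum|a_i|^2=1$, $\sum\bar a_ib_i=0$ and $\sum|b_i|^2=1-\theta^2$. The channel is then $\Ad_U\circ\mc A_{1-\theta^2}$.
\end{proof}

\subsection{Random channels}
Theorem \ref{intro:generic} is the case $n=d$ of the next result, combined with Theorem \ref{thm:main}.

\begin{theorem}\label{thm:generic}
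Let $d\ge2$, $n\ge\max\{d,3\}$ and $rd\ge n$. Let $\mc M:\mb M_n\to\mb M_d$ be the channel of a Haar-random isometry $\mb C^n\to\mb C^d\otimes\mb C^r$. Almost surely $\mc M$ is surjective and
\[
\fA(\mc S_{\mc M})=\begin{cases}\mb CI,&r\le n+d-2,\\ \mb M_d,&r\ge n+d-1.\end{cases}
\]
\end{theorem}
\begin{proof}
The Kraus operators of $\mc M$ can be sampled as $K_i(\sum_jK_j^\dagger K_j)^{-1/2}$, with independent complex Gaussian $d\times n$ matrices $K_i$. The normalization changes neither surjectivity nor the cone generated by the outputs. It therefore suffices to consider $\sum_i\Ad_{K_i}$ for Lebesgue almost every tuple $K=(K_1,\dots,K_r)$.

Surjectivity is the non-vanishing of a real polynomial in $K$. It holds when $K_1$ is onto and the other $K_i$ vanish, so it holds almost everywhere.

Say that $K$ \emph{attains} a row vector $y\ne0$ if $\sum_iK_iE=\ker y$ for some subspace $E\subseteq\mb C^n$. In that case $\ker y$ is the support of an output. By \eqref{eq:inv}, $y$ is then a left eigenvector of every element of $\fA(\mc S_{\mc M})$.

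Call a family of row vectors \emph{rigid} if only scalar matrices have all of them as left eigenvectors. Every nonempty open set is rigid. A finite family is rigid when the linear equations $y\wedge yT=0$ for $T$ have their maximal possible rank $d^2-1$, which is a Zariski open condition. Put $r_0=n+d-2$. For $r\le r_0$ we show that almost every $K$ attains a rigid family.

\emph{Case 1: $r\le n-1$.} Consider the pairs $(K,y)$ for which $yK_1,\dots,yK_r$ are linearly independent. Then $E=\bigcap_i\ker(yK_i)$ has dimension $n-r$, and $\sum_iK_iE\subseteq\ker y$. Equality is a Zariski open condition on such pairs.

Equality does occur. Fix $y$ and a subspace $E$ of dimension $n-r$. Since $r(n-r)\ge n-1\ge d-1$, we can choose maps $K_i:E\to\ker y$ whose ranges together span $\ker y$. Extend them to $\mb C^n$ so that the $yK_i$ are independent. The good pairs thus form an open set of full measure. By Fubini's theorem, almost every $K$ attains a nonempty open set of vectors.

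For the remaining cases we use the incidence variety
\[
\mc I_r=\{(K,[y],[\psi]):\ yK_i\psi=0\text{ for }1\le i\le r\}.
\]
It is a vector bundle over $\mb P^{d-1}\times\mb P^{n-1}$, so it is irreducible of dimension $rdn-r+r_0$. We call $([y],[\psi])$ a \emph{solution} for $K$ if $(K,[y],[\psi])\in\mc I_r$.

\emph{Case 2: $n\le r\le r_0$.} First take tuples of length $r_0$. The points of $\mc I_{r_0}$ at which $K_1\psi,\dots,K_{d-1}\psi$ are dependent form a proper closed subvariety. Its dimension is less than $r_0dn$. Hence, for almost every $K$,
\begin{equation}\label{eq:span}
\spn\{K_1\psi,\dots,K_{d-1}\psi\}=\ker y\quad\text{at every solution}.
\end{equation}

Next we produce a rigid family of solutions. Take $K_i=u_iv_i$ with columns $u_i\in\mb C^d$ and rows $v_i\in\mb C^n$, where any $d$ of the $u_i$ and any $n$ of the $v_i$ are independent. Since $n\ge3$, we have $r_0\ge d+1$. We may thus choose $u_i=e_i$ for $i\le d$ and $u_{d+1}=e_1+\dots+e_d$.

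For $J\subseteq\{1,\dots,d+1\}$ of size $d-1$, define a solution by
\[
y_Ju_i=0\quad(i\in J),\qquad v_i\psi_J=0\quad(i\in\{1,\dots,r_0\}\setminus J).
\]
At this solution, the differential of $(yu_i)(v_i\psi)$ is a nonzero multiple of $\dot yu_i$ for $i\in J$, and of $v_i\dot\psi$ for $i\notin J$. So the Jacobian on $\mb P^{d-1}\times\mb P^{n-1}$ is invertible. Up to scale, the $y_J$ are the vectors $e_j^{\mathsf T}$ and $(e_j-e_k)^{\mathsf T}$, which form a rigid family.

By the implicit function theorem, every nearby $K$ has $\binom{d+1}2$ solutions whose $y$-components form a rigid family. The set of all $K$ with this property is constructible by Chevalley's theorem. Since it has interior points, it contains a nonempty Zariski open set.

Combining this with \eqref{eq:span}, for almost every tuple of length $r_0$, each initial segment of length at least $d-1$ attains a rigid family. Fubini's theorem completes this case.

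\emph{Case 3: $r>r_0$.} This is the usual dimension count for product vectors; see \cite{Par}. Since $\dim\mc I_r<rdn$, almost every $K$ has no solution. All output states are then positive definite, and by compactness they are at least $\varepsilon I$ for some $\varepsilon>0$. Thus $\fA(\mc S_{\mc M})=\mb M_d$.
\end{proof}

\section{Relative expansion for arbitrary pairs of channels}\label{sec:pairs}

In this section $\mc N:\mb B(\mc H_A)\to\mb B(\mc H_B)$ and $\mc M:\mb B(\mc H_A)\to\mb B(\mc H_{B'})$ are arbitrary channels. In the proofs we restrict the output spaces so that $\mc N(I)>0$ and $\mc M(I)>0$. We abbreviate $g^{\mc N}=g_{\mc N(\sigma)}(\mc N(X))$.

\subsection{A criterion without logarithms}
An inequality between the functions $q_s^{\mc N}$ and $q_u^{\mc M}$ of \eqref{eq:q} is understood to hold for all states $\sigma>0$ and all Hermitian $X$.

\begin{theorem}\label{thm:pairs}
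The following are equivalent:
\begin{enumerate}[(i)]
\item $\ce_{\mc N,\mc M}>0$;
\item there is $C\ge1$ such that $q_1^{\mc M}\le Cq_1^{\mc N}$ and, for each $s\ge1$, there is $u\ge1$ with $q_u^{\mc M}\le Cq_s^{\mc N}$;
\item there are $C,k\ge1$ such that $q_{s^k}^{\mc M}\le Cq_s^{\mc N}$ for all $s\ge1$.
\end{enumerate}
In fixed dimensions, the pairs satisfying (i) form a semialgebraic set. There is an algorithm that decides (i) from Choi matrices with algebraic entries.
\end{theorem}

We need two lemmas. The first compares the BKM metric with a single resolvent.

\begin{lemma}\label{lem:q}
Fix $\sigma$ and $X$. Write $q_s=q_s^{\mc N}$ and $g=g^{\mc N}$, and let $\kappa$ be the ratio of the largest to the smallest eigenvalue of $\mc N(\sigma)$. Then $q_s$ is nonincreasing in $s$, $sq_s$ is nondecreasing in $s$, and
\begin{gather}
\int_1^\infty q_u\frac{du}u\le g\le2\int_1^\infty q_u\frac{du}u,\label{eq:int}\\
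\max\{1,\ln s\}\,q_s\le g\le2(\ln\kappa+3s)\,q_s\qquad(s\ge1).\label{eq:log}
\end{gather}
\end{lemma}
\begin{proof}
In an eigenbasis of $\mc N(\sigma)$, we have $q_s=\sum_{i,j}|Y_{ij}|^2/(\mu_i+s\mu_j)$ with $Y=\mc N(X)$. This gives both monotonicity statements. It also gives $q_{1/s}=sq_s$, since $Y$ is Hermitian. So \eqref{eq:bkm} becomes $g=2\int_1^\infty q_u\,du/(1+u)$, and \eqref{eq:int} follows.

From $q_u\ge q_1/u$ we get $g\ge q_1\ge q_s$. From $q_u\ge q_s$ on $[1,s]$ we get $g\ge q_s\ln s$.

For the upper bound, split the integral at $s$ and $\kappa s$. On $[1,s]$ we have $q_u\le sq_s/u$, which contributes at most $sq_s$. The interval $[s,\kappa s]$ contributes at most $q_s\ln\kappa$. Finally, $\mu_i\le\kappa s\mu_j$ gives
\[
uq_u\le\sum_{i,j}|Y_{ij}|^2/\mu_j\le2\kappa s\,q_{\kappa s}\le2\kappa s\,q_s,
\]
so $[\kappa s,\infty)$ contributes at most $2q_s$.
\end{proof}

The second lemma is a standard fact about semialgebraic functions. We use the Tarski--Seidenberg theorem throughout: sets defined by first-order formulas over the ordered field $\mb R$ are semialgebraic, and quantifiers can be eliminated effectively \cite{BPR}.

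\begin{lemma}\label{lem:growth}
If $F:\mb R^m\times\mb R\to\mb R$ is semialgebraic, there is $k$ such that for every $p$ we have $|F(p,u)|\le u^k$ for all sufficiently large $u$.
\end{lemma}
\begin{proof}
Describe the graph of $F$ by sign conditions on finitely many polynomials of degree at most $k-1$. Fix $p$. The graph of $F(p,\cdot)$ has empty interior in the plane. So each of its points is a zero of one of those polynomials that do not vanish identically at this $p$. Cauchy's bound on roots gives $F(p,u)=O(u^{k-1})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:pairs}]
\emph{(i)$\implies$(ii).} By Lemma \ref{lem:local}, $g^{\mc M}\le C_0g^{\mc N}$ for some $C_0$. Call $(C,s,u)\in[1,\infty)^3$ \emph{bad} if $q_u^{\mc M}(\sigma,X)>Cq_s^{\mc N}(\sigma,X)$ for some $(\sigma,X)$. For a bad triple, let $F(C,s,u)$ be the infimum, over all such $(\sigma,X)$, of the eigenvalue ratio $\kappa$ of $\mc N(\sigma)$. Put $F=1$ elsewhere. The function $F$ is semialgebraic.

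At a pair $(\sigma,X)$ witnessing a bad triple, $g^{\mc M}>0$. Hence $\mc N(X)\ne0$ and $q_s^{\mc N}>0$. Applying \eqref{eq:log} to both channels gives
\[
C\max\{1,\ln u\}\,q_s^{\mc N}\le g^{\mc M}\le C_0g^{\mc N}\le2C_0(\ln\kappa+3s)\,q_s^{\mc N}.
\]
Therefore every bad triple satisfies
\begin{equation}\label{eq:F}
\ln F(C,s,u)\ge\frac C{2C_0}\max\{1,\ln u\}-3s.
\end{equation}

By Lemma \ref{lem:growth}, $F(C,1,1)$ grows at most polynomially in $C$. So \eqref{eq:F} shows that $(C,1,1)$ is not bad for any sufficiently large $C$. The same lemma gives $k_0$, independent of $(C,s)$, such that $F(C,s,u)\le u^{k_0}$ for large $u$. If $C>2k_0C_0$, then \eqref{eq:F} shows that for each $s$ the triple $(C,s,u)$ is not bad for large $u$. Thus (ii) holds for every sufficiently large $C$.

\emph{(ii)$\implies$(iii).} The infimum of the admissible $u$ is a semialgebraic function of $s$. It is therefore less than $s^k$ for all $s\ge s_0$, for suitable $k,s_0\ge1$. Monotonicity gives $q^{\mc M}_{s^k}\le Cq_s^{\mc N}$ for $s\ge s_0$. For $1\le s\le s_0$,
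\[
q^{\mc M}_{s^k}\le q_1^{\mc M}\le Cq_1^{\mc N}\le Cs_0\,q_s^{\mc N}.
\]

\emph{(iii)$\implies$(i).} Substituting $u=s^k$ in \eqref{eq:int} gives
\[
g^{\mc M}\le2k\int_1^\infty q^{\mc M}_{s^k}\frac{ds}s\le2kC\,g^{\mc N}.
\]
By Lemma \ref{lem:local}, $\ce_{\mc N,\mc M}\ge1/(2kC)$.

Finally, whether or not the output spaces have been restricted,
\[
q_s^{\mc N}=\sup_Z\big\{2\operatorname{Re}\langle Z,\mc N(X)\rangle-\langle Z,(L_{\mc N(\sigma)}+sR_{\mc N(\sigma)})Z\rangle\big\}.
\]
So (ii) is a first-order formula in the real and imaginary parts of the entries of the Choi matrices. Quantifier elimination proves the last two claims.
\end{proof}

\begin{remark}\label{rem:hard}
The decision problem is NP-hard under Turing reductions. Let $\mc M$ be a channel on $\mb M_d$ with $\mc M(I)>0$. The form $g^{\mc D_{1/2}}$ is comparable to $\langle X,X\rangle$, uniformly in $\sigma$. If all output states of $\mc M$ are positive definite, then $g^{\mc M}\le C\langle X,X\rangle$ by compactness. If not, $g^{\mc M}$ is unbounded at $X=I$. So $\ce_{\mc D_{1/2},\mc M}>0$ exactly when all output states of $\mc M$ are positive definite. Gaubert and Qu \cite{GQ} proved that checking this last property is NP-hard.
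\end{remark}

\subsection{A linear criterion with reference systems}
Define the linear space
\[
\mc T=\{T:\mc H_B\to\mc H_{B'}\ \mid\ T\mc K_{\mc N}\subseteq\mc K_{\mc M}\}.
\]

\begin{theorem}\label{thm:complete}
The following are equivalent:
\begin{enumerate}[(i)]
\item $\ce^{\,c}_{\mc N,\mc M}>0$;
\item $\inf_R\ce_{\id_R\otimes\mc N,\,\id_R\otimes\mc M}>0$, with no constraint on the marginals;
\item $\mc M\in\spn\{T\mc N(\cdot)T'^\dagger:T,T'\in\mc T\}$.
\end{enumerate}
For Choi matrices with rational real and imaginary parts, these conditions can be checked in polynomial time.
\end{theorem}
\begin{proof}
Identity maps on $R$ are suppressed. Clearly (ii) implies (i). Condition (iii) is checked by solving linear systems of polynomial size.

\emph{(iii)$\implies$(ii).} Since $\mc M$ preserves Hermiticity, the coefficient matrix in (iii) can be taken Hermitian. Diagonalizing it gives $\mc M=\sum_{j=1}^m\pm\Phi_j$, where $\Phi_j=\Ad_{T_j}\circ\mc N$ and $T_j\in\mc T$. By \eqref{eq:cp}, there is $c$ such that every $c\mc M-\Phi_j$ is completely positive. For any $R$, any $\sigma_{RA}>0$ and any Hermitian $X$, the Cauchy--Schwarz inequality and \eqref{eq:mono} give
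\[
g^{\mc M}\le m\sum_jg_{\mc M(\sigma)}(\Phi_j(X))\le mc\sum_jg_{\Phi_j(\sigma)}(\Phi_j(X))\le mc\sum_j\|T_j\|^2\,g^{\mc N}.
\]
The constant does not depend on $R$. Apply Lemma \ref{lem:local}.

\emph{(i)$\implies$(iii).} Let $R$ be a copy of $B'$, and let $\ket\Omega=\sum_a\ket a\otimes\ket a$. For an operator $T$ with values in $\mc H_{B'}$, put $\ket T=(I\otimes T^\dagger)\ket\Omega$. This is a conjugate-linear bijection between operators and vectors, and $(I\otimes K^\dagger)\ket T=\ket{TK}$.

Let $P$ be the projection in $\mc H_R\otimes\mc H_A$ onto $\{\ket K:K\in\mc K_{\mc M}\}^\perp$. Then $\bra\Omega\mc M(P)\ket\Omega=0$. If $K_i$ are the Kraus operators of $\mc N$, then
\[
\bra T\mc N(P)\ket T=\sum_i\|P\ket{TK_i}\|^2.
\]
So the kernel of $\mc N(P)$ is $\{\ket T:T\in\mc T\}$. Let $Q$ be the projection onto this kernel.

Suppose that $X$ is Hermitian, $X_R=0$ and $Q\mc N(X)Q=0$. Take $\sigma=P+\varepsilon I$ with $\varepsilon\to0$. By (i), a second-order expansion and homogeneity give $g^{\mc M}\le Cg^{\mc N}$ at $(\sigma,X)$, with $C$ independent of $\varepsilon$.

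We have $\mc N(\sigma)\ge c(I-Q+\varepsilon Q)$ for some $c>0$. Since $Q\mc N(X)Q=0$, equations \eqref{eq:bkm} and \eqref{eq:mono} give $g^{\mc N}=O(\ln(1/\varepsilon))$. On the other hand, measuring the projection onto $\Omega$ gives
\[
g^{\mc M}\ge c'\varepsilon^{-1}\bra\Omega\mc M(X)\ket\Omega^2
\]
for some $c'>0$. Hence $\bra\Omega\mc M(X)\ket\Omega=0$.

By linear duality, there are Hermitian matrices $H=QHQ$ and $W$ such that
\[
\bra\Omega\mc M(X)\ket\Omega=\tr H\mc N(X)+\bra\Omega X_R\otimes W\ket\Omega\qquad\text{for all }X.
\]
Write $H=\sum_j\pm\kb{T_j}{T_j}$ with $T_j\in\mc T$. A linear map $\Phi:\mb B(\mc H_A)\to\mb B(\mc H_{B'})$ is determined by the functional $X\mapsto\bra\Omega(\id\otimes\Phi)(X)\ket\Omega$. Therefore
\[
\mc M=\sum_j\pm\Ad_{T_j}\circ\mc N+\tr(\cdot)\,W.
\]

It remains to treat the last term. By this identity, its Choi operator $I\otimes W$ has range inside that of the Choi operator of $\mc M$. Let $y$ be an eigenvector of $W$ with nonzero eigenvalue. Then $\kb y\psi\in\mc K_{\mc M}$ for all $\psi\in\mc H_A$, and so $\kb yz\in\mc T$ for all $z\in\mc H_B$. Summing over an orthonormal basis of $\mc H_B$ gives $\tr(\cdot)\kb yy=\sum_z\Ad_{\kb yz}\circ\mc N$. Thus $\tr(\cdot)W$ also lies in the span in (iii).
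\end{proof}

\begin{remark}
The two notions of positivity differ already for qubits. Let $\mc M=\frac13(\Ad_{\sigma_x}+\Ad_{\sigma_y}+\Ad_{\sigma_z})$, and let $\mc N$ be a bijective non-unitary qubit channel. The channel $\mc M$ is bijective and its outputs are at least $I/3$, so $\ce_{\mc N\circ\mc M,\mc M}>0$. However, $\mc K_{\mc M}$ is the space of traceless matrices, which only scalars preserve under left multiplication. So $T\mc K_{\mc N\circ\mc M}\subseteq\mc K_{\mc M}$ forces $T\mc K_{\mc N}\subseteq\mb CI$. Since $\dim\mc K_{\mc N}\ge2$, this forces $T\mc K_{\mc N}=0$. Hence $\ce^{\,c}_{\mc N\circ\mc M,\mc M}=0$.
\end{remark}

\section{Application: quantum Markov semigroups}\label{sec:qms}

After a change of parameter, the depolarizing, qubit dephasing and amplitude damping channels with parameter in $(0,1)$ are semigroups. This property alone implies a reverse-type DPI.

\begin{cor}\label{cor:qms}
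Let $\mc P_t=e^{t\mc L}$ be a semigroup of channels on $\mb M_d$. For all $s,t>0$ there is $c>0$ such that
\[
D\big((\id_R\otimes\mc P_t)(\rho)\,\|\,(\id_R\otimes\mc P_t)(\sigma)\big)\ge c\,D\big((\id_R\otimes\mc P_s)(\rho)\,\|\,(\id_R\otimes\mc P_s)(\sigma)\big)
\]
for every finite reference system $R$ and all states $\rho,\sigma$.
\end{cor}
\begin{proof}
We first compute the Kraus spaces, following the argument of Fagnola and Rebolledo \cite{FR} for supports of evolved states. Write $\mc L(X)=FX+XF^\dagger+\sum_jV_jXV_j^\dagger$, and put $V_j(u)=e^{-uF}V_je^{uF}$. Let $\mathfrak B$ be the unital algebra generated by all $V_j(u)$ with $u\in\mb R$. It is invariant under conjugation by $e^{uF}$.

The Dyson series expresses $\mc P_t$ as a sum of integrals of the maps $\Ad_K$, where
\[
K=e^{tF}V_{j_m}(t_m)\cdots V_{j_1}(t_1),\qquad m\ge0,\quad0\le t_1\le\dots\le t_m\le t.
\]
These operators therefore span $\mc K_{\mc P_t}$. They are analytic in $(t_1,\dots,t_m)$, so for $t>0$ their span does not change if the times range over all of $\mb R^m$. Hence $\mc K_{\mc P_t}=e^{tF}\mathfrak B$ for $t>0$.

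For $t\le s$ the claim is the DPI, so let $a=t-s>0$. Then $\mc P_a=\Ad_{e^{aF}}\circ\Phi$, where $\Phi$ belongs to the unital algebra of superoperators $\spn\{b(\cdot)b'^\dagger:b,b'\in\mathfrak B\}$. The map $\Phi$ is invertible, and its inverse lies in the same algebra by the Cayley--Hamilton theorem.

Thus $\mc P_s=\Phi^{-1}\circ\Ad_{e^{-aF}}\circ\mc P_t$ is a linear combination of maps $T\mc P_t(\cdot)T'^\dagger$ with $T,T'\in\mathfrak Be^{-aF}$. Every such $T$ satisfies $T\mc K_{\mc P_t}\subseteq e^{sF}\mathfrak B=\mc K_{\mc P_s}$. Theorem \ref{thm:complete} now applies.
\end{proof}

Taking $\sigma=\rho_R\otimes\rho_A$ compares the mutual informations with a quantum reference at the two times. So the complete relative expansion coefficient proposed in \cite[Section 7]{BGSW} is positive along every such semigroup. This includes all pairs of amplitude damping channels with parameters in $(0,1)$.

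\section{Conclusion and Open Problems}\label{sec:open}

For channels that do not increase the dimension, one matrix algebra governs reverse data processing on a full-dimensional convex set. The no-go theorem of \cite{BGSW} is the case where this algebra is trivial. For arbitrary pairs of channels we obtained exact criteria for positivity, with and without reference systems. Three questions remain.

\textbf{Larger outputs and smaller sets.} Theorem \ref{thm:main} assumes $d_B\le d_A$ and a set with nonempty interior. Theorem \ref{thm:pairs} decides positivity on the range of any channel without these assumptions, but it does not describe the Kraus operators. Is there a structural description in that generality?

\textbf{Sharp constants.} We have not optimized the exponents $d$ and $1/d^2$ in \eqref{eq:bounds}, and Corollary \ref{cor:qms} gives no explicit dependence on $s$ and $t$.

\textbf{Complexity.} Deciding whether $\ce_{\mc N,\mc M}>0$ is possible by Theorem \ref{thm:pairs} and NP-hard by Remark \ref{rem:hard}. We do not know its exact complexity.

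\end{document}
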